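# One Averaged Hypernetwork Can Reveal Every Local Gradient of Every Client

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypernetwork Federated Learning (HyperFL) seeks to prevent gradient inversion by having clients share a hypernetwork in place of their model. We ask what the hypernetwork remembers after $m$ clients have each taken $E$ local steps and their uploads have been averaged. Under explicit rank conditions, two consecutive global ReLU hypernetworks determine all $N=mE$ minibatch gradients, grouped by client and in order, together with all private embeddings. We give two polynomial-time algorithms, neither of which uses the loss, the labels or the private classifiers. The first is exact at any step size and allows momentum. It needs $2N$ hidden units that stay on during the round, and embedding dimension about $N$. The second, for small steps, tolerates noise and needs only $N+m$ such units. This is nearly optimal, since for a large generated model, width $N-2$ makes recovery of arbitrary gradients impossible. Local training itself causes the leak: for nearby embeddings, averaging leaves the individual gradients undetermined when $E=1$, but not when $E=2$.

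## 1 Introduction

Federated Learning (FL) keeps training data on the clients (McMahan et al. 2017), but Gradient Inversion Attacks (GIA) can reconstruct that data from a shared gradient (Zhu, Liu, and Han 2019). In practice, two summations separate an attacker from any single gradient. Local training adds up many steps, and secure aggregation adds up many clients (Bonawitz et al. 2017).

Guo et al. (2025) proposed a further barrier. In their HyperFL framework, a shared hypernetwork generates each client's feature extractor from a private embedding, and the classifier stays local. For one client and one step, this barrier yields to an observation of Phong et al. (2017). The gradient of a dense layer with a bias reveals the layer's input, which here is the embedding, and the gradient of the output bias is the feature extractor's gradient. Any remaining protection must come from the two summations, which raises the question:

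*After local training and averaging, how many individual gradients does a hypernetwork still remember?*

We show that the answer can be about one per hidden unit. Each gradient is written into the output layer against the current hidden activation. That activation was moved by the earlier gradients of the same client, and by those of no other client. It therefore records both when the gradient was computed and by whom. Anyone who receives the global model can read these records.

Our contributions are as follows.

- We recover every local gradient exactly from one honestly computed average. Unknown step sizes and momentum leave only a scale factor per gradient undetermined (Theorem 1). The required rank conditions hold for almost every starting point (Proposition 1).
- We give a noise-tolerant algorithm that needs only $m(E+1)$ hidden units and also handles fixed embeddings (Theorem 2).
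- We prove a nearly matching limit. When all hidden units stay on, the two bounds leave at most two values of $E$ undecided (Theorem 3).

## 2 Related Work

**Gradient Inversion Attacks.** Optimization attacks on multi-step updates simulate local training (Dimitrov et al. 2022) or fit a surrogate for the hidden trajectory (Zhu, Yao, and Blaschko 2023; Ghosh and Bhattacharya 2026). They use the loss and give approximate reconstructions. The closest exact attack is SPEAR (Dimitrov et al. 2024). It observes that a low-rank update determines its factors up to a change of basis, and finds the basis from ReLU sparsity, in time exponential in the batch size. We start from the same observation, but find the basis in polynomial time from the order of the steps, using units that have no sparsity.

**Attacks on Secure Aggregation.** Individual updates have been isolated by observing many rounds with varying participants (Lam et al. 2021), or by sending different models to different clients (Pasquini, Francati, and Ateniese 2022). Kariyappa et al. (2023) and Shrikanth et al. (2026) extract inputs from aggregated updates, using independent component analysis and the structure of text, respectively. To our knowledge, no earlier attack recovers the gradient of each client at each step from one honest average.

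**Algebraic Tools.** Writing a trained layer as its initial value plus outer products is standard (Irie, Csordás, and Schmidhuber 2022). Our small-step limit involves the second level of the iterated-sums signature (Diehl, Ebrahimi-Fard, and Tapia 2020). Pfeffer, Seigal, and Sturmfels (2019) recover a single path from the third level of its integral signature. We also borrow the use of a shift operator from ESPRIT (Roy and Kailath 1989), and separation by eigenvalues from tensor decomposition (Leurgans, Ross, and Abel 1993).

## 3 Method

### 3.1 Problem Formulation

As in HyperFL, the hypernetwork has one hidden layer and linear heads. We take ReLU activations and biases:

$$h(v)=U\,\mathrm{ReLU}(Wv+b)+c,\qquad A=[W,b]\in\mathbb R^{n\times(d+1)},\quad B=[U,c]\in\mathbb R^{p\times(n+1)}.$$

Write $\tilde u=(u,1)$. The matrices $A,B$ are those broadcast at the start of the round. The subscript $it$ refers to client $i\in\{1,\dots,m\}$ at step $t\in\{0,\dots,E-1\}$, and $N=mE$.

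**Local Training.** Let the diagonal 0/1 gate matrix $D_{it}$ mark the positive coordinates of $A_{it}\tilde v_{it}$, that is, the units that are *on*. Put

$$a_{it}=D_{it}A_{it}\tilde v_{it},\qquad \theta_{it}=B_{it}\tilde a_{it},\qquad \delta_{it}=D_{it}U_{it}^\top g_{it},$$

where $g_{it}$ is the minibatch gradient with respect to the generated parameters $\theta_{it}$. The data and the classifier enter only through $g_{it}$. For $t\le E$, the optimizer gives

$$A_{it}=\gamma_tA-\sum_{s<t}\alpha_{ts}\delta_{is}\tilde v_{is}^\top,\qquad B_{it}=\gamma_tB-\sum_{s<t}\alpha_{ts}g_{is}\tilde a_{is}^\top,\tag{1}$$

with fixed nonzero coefficients and $\gamma_0=1$. Plain SGD has $\gamma_t=1$ and $\alpha_{ts}=\eta$. Step-size schedules, weight decay and momentum restarted each round also have this form. A trainable embedding is updated with its gradient $W_{it}^\top\delta_{it}$.

**Global Aggregation.** The observer sees $(A,B)$ and the average $(\bar A,\bar B)=\sum_iw_i(A_{iE},B_{iE})$, where the $w_i>0$ sum to one. It knows $\gamma_E$, which equals one without weight decay. With $\omega_{it}=w_i\alpha_{Et}$, it can form

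$$X=\gamma_EB-\bar B=\sum_{i,t}\omega_{it}g_{it}\tilde a_{it}^\top,\qquad Y=\gamma_EA-\bar A=\sum_{i,t}\omega_{it}\delta_{it}\tilde v_{it}^\top.\tag{2}$$

The last column of $X$ is the weighted sum of the gradients. If the feature extractor were shared directly, such a sum would be the entire observation. The case $m=1$ describes an individual upload.

**Steady Units.** A unit is *steady* if it is on for every client at every step. For a set $J$ of steady units, a subscript $J$ restricts a matrix to those units, and a superscript $J$ restricts a vector. Equation (1) gives

$$\begin{aligned}
\gamma_tA_J\tilde v_{it}&=a^J_{it}+\sum_{s<t}\alpha_{ts}\langle\tilde v_{is},\tilde v_{it}\rangle\,\delta^J_{is},\\
\gamma_tU_J^\top g_{it}&=\delta^J_{it}+\sum_{s<t}\alpha_{ts}\langle g_{is},g_{it}\rangle\,a^J_{is}.
\end{aligned}\tag{3}$$

Both sums involve only earlier steps of the same client.

### 3.2 Exact Disaggregation

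Write $\operatorname{col}$ for column space. Step 0 is skipped if a set $J$ is already known.

- **Step 0: Find steady units.** Call a unit *live* if its column of $X$ is nonzero. Restrict $X^\top$, $Y$, $AY^\top$ and $U^\top X$ to the live rows, and let $\mathcal T$ be the sum of their column spaces. Let $J$ consist of the live units whose coordinate vector is not in $\mathcal T$.

- **Step 1: Build the backward operator.** Put $\mathcal A=\operatorname{col}X_J^\top$, $\mathcal D=\operatorname{col}Y_J$ and $\mathcal H=\mathcal A\oplus\mathcal D$. Find the operator $M_-$ on $\mathcal H$ that maps $\mathcal A$ into $\mathcal D$, maps $\mathcal D$ into $\mathcal A$, and satisfies
$$(I+M_-)\mathcal A=\operatorname{col}(A_JY_J^\top),\qquad (I+M_-)\mathcal D=\operatorname{col}(U_J^\top X_J).$$

- **Step 2: Build the forward operator.** Project the columns of $U_J^\top X_J$ onto $\mathcal D$ along $\mathcal A$, obtaining $\Omega$. On $\mathcal H$, set $\Xi=\Omega+\Omega^\top$ and $M_+=\Xi M_-^\top\Xi^{-1}$.

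- **Step 3: Separate clients and steps.** Let $\mathcal H_{10},\dots,\mathcal H_{m0}$ be the eigenspaces of $M_-^{E-1}M_+^{E-1}$ for its nonzero eigenvalues. Compute
$$\mathcal H_{it}=\Big(\sum_{k=0}^{E-1}M_-^kM_+^{E-1}\mathcal H_{i0}\Big)\cap\ker M_-^{t+1}\cap\ker M_+^{E-t}.$$

- **Step 4: Read off the result.** Split $Y_J$ into terms with column spaces $\mathcal H_{it}\cap\mathcal D$. Their rows, normalized to end in one, give $\tilde v_{it}$. Split $X_J$ into terms with row spaces $\mathcal H_{it}\cap\mathcal A$. Decomposing the last column of $X$ along their column spaces gives $\omega_{it}g_{it}$.

### 3.3 Disaggregation near Full Width

Now consider plain SGD with $E\ge2$, $w_i=1/m$, and embedding step size $\rho\eta$, where $0\le\rho\le1$. The observer knows $m,E,\eta,\rho$ and $J$. Multiply $X$ and $Y$ by $m/\eta$, so that all weights in (2) equal one. By (3), the observable matrix $Z=(Y_JA_J^\top-U_J^\top X_J)/\eta$ equals

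$$Z=\sum_i\sum_{s<t}\Big(\langle\tilde v_{is},\tilde v_{it}\rangle\,\delta^J_{it}(\delta^J_{is})^\top-\langle g_{is},g_{it}\rangle\,a^J_{is}(a^J_{it})^\top\Big).\tag{4}$$

Let $x$ list the initial embeddings and all gradients. Replaying the round from $x$ defines a map $\Phi_\eta(x)=(Y_J,Z)$, which does not involve the loss. Put

$$h_{it}=U_J^\top g_{it},\quad r_i=\sum_th_{it},\quad a_i=A_J\tilde v_{i0},\quad \nu_i=\|\tilde v_{i0}\|^2,\quad \tau_i=\sum_{s<t}\langle g_{is},g_{it}\rangle .$$

The limit of $\Phi_\eta$ at $\eta=0$ is

$$\Phi_0(x)=\Big(\sum_ir_i\tilde v_{i0}^\top,\ \ \sum_i\nu_i\sum_{s<t}h_{it}h_{is}^\top-\sum_i\tau_ia_ia_i^\top\Big).\tag{5}$$

**Inverting the Limit.** Given a pair $(Y_0,Z_0)$, put $\Omega=Y_0A_J^\top$. Let $\Pi$ project orthogonally onto the complement of the top $2m$ left singular vectors of $[\Omega,\Omega^\top]$. Truncating to rank $N+m$ before each pseudoinverse, compute

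$$\begin{aligned}
T&=[Z_0\Pi,0,0]\,[-Z_0^\top\Pi,\Omega,\Omega^\top]^+,&\Delta&=T'T-TT',\\
T'&=[Z_0^\top\Pi,0,0]\,[-Z_0\Pi,\Omega,\Omega^\top]^+,&Q&=-(\Delta Z_0\Delta^\top+Z_0^\top)^+.
\end{aligned}$$

Let $P_1,\dots,P_m$ be the spectral projectors of $Y_0^\top Q\Omega QA_J$ for its $m$ eigenvalues of largest modulus. Take $r_i$ to be the last column of $Y_0P_i^\top$, and let $\Pi_X$ project onto the top $N$ left singular vectors of $X$. The output $\mathrm{Inv}(Y_0,Z_0)$ is

$$\tilde v_{i0}=\frac{P_iY_0^\top r_i}{\|r_i\|^2},\qquad g_{it}=(U_J^\top\Pi_X)^+(Z_0Q)^t(I-Z_0Q)\,r_i.\tag{6}$$

**Correcting for the Step Size.** From the observed pair $o=(Y_J,Z)$, iterate

$$x^{(0)}=\mathrm{Inv}(o),\qquad x^{(k+1)}=\mathrm{Inv}\big(o-\Phi_\eta(x^{(k)})+\Phi_0(x^{(k)})\big).\tag{7}$$

## 4 Analysis and Insights

Recovery is always up to renaming the clients. Running time counts arithmetic operations and matrix decompositions. All proofs are in the Appendix.

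### 4.1 Leakage Analysis

**Assumption 1.** The $2N$ vectors $A_J\tilde v_{it}$ and $U_J^\top g_{it}$ are linearly independent, and the following $m$ numbers are nonzero and distinct:

$$\kappa_i=\prod_{t=1}^{E-1}\langle\tilde v_{i,t-1},\tilde v_{it}\rangle\langle g_{i,t-1},g_{it}\rangle .$$

**Theorem 1.** *Under Assumption 1, Steps 1–4 return every $v_{it}$ and every $\omega_{it}g_{it}$ exactly, in polynomial time. They use no optimizer coefficient other than $\gamma_E$.*

If the optimizer is known and the weights $w_i$ are equal, the observer can replay the round and obtain every $\theta_{it}$ as well.

Assumption 1 requires $|J|\ge2N$ and $d+1\ge N$. At essentially these sizes it holds generically, provided that ordinary local training is nondegenerate for at least one starting point.

**Proposition 1.** *Let $E\ge2$ and $N\le d$, and train the embeddings with the coefficients of (1). Suppose each $g_{it}$ is an everywhere real-analytic function of $\theta_{i0},\dots,\theta_{it}$. Suppose also that, from some common $\theta^*$, applying the optimizer directly to $\theta$ produces $N$ linearly independent gradients $g^*_{it}$ with all $\langle g^*_{i,t-1},g^*_{it}\rangle\ne0$. Then, for almost every $(A,B,v_{10},\dots,v_{m0})$:*

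1. *Assumption 1 holds for every set $J$ of at least $2N$ steady units.*
2. *If more than $2N$ units are steady, and each other live unit can be assigned its own pair $(i,t)$ at which it is off, then Step 0 returns exactly the steady units.*

The dependence on $\theta_{i0}$ allows the classifier to be trained at the start of the round, as in HyperFL.

**Corollary 1.** *Let Assumption 1 hold with batch size one, and let the feature extractor begin with a dense layer with a bias. The observer recovers, grouped by client and in order, every training input whose gradient in that layer is nonzero.*

The hypernetwork can thus leak strictly more than direct sharing. Consider the loss $\log(1+\exp(-y\phi_i\theta^\top\tilde\xi))$, with labels $y=\pm1$, fixed private scalars $\phi_i\ne0$, and generic inputs $\xi_{it}\in\mathbb R^q$, where $2\le N\le q$. Each gradient is a nonzero multiple of $\tilde\xi_{it}$, so the gradient hypotheses of Proposition 1 hold, and Corollary 1 yields all inputs. Direct sharing reveals $q+1$ numbers that depend continuously on $Nq$ coordinates, and cannot determine them in general. For larger batches, each recovered pair $(\theta_{it},g_{it})$ can be passed to an attack such as SPEAR, which does not need the classifier.

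### 4.2 Capacity Analysis

We use the setting and normalization of Section 3.3. Matrix norms are spectral, and $\sigma_k$ is the $k$-th singular value. Let $G$ have columns $g_{it}$, and let $F$ have the $N+m$ columns $h_{it}$ and $a_i$.

**Assumption 2.** For some $\Lambda\ge2$:

- $N$, $\|A\|$, $\|B\|$, $\|G\|$ and all $\|v_{i0}\|$ are at most $\Lambda$;
- every coordinate of every $A\tilde v_{i0}$ has magnitude at least $1/\Lambda$, and those in $J$ are positive;
- $\sigma_{N+m}(F)\ge1/\Lambda$ and $\sigma_N(X)\ge\eta/\Lambda$;
- the numbers $0,\nu_1\tau_1,\dots,\nu_m\tau_m$ are at least $1/\Lambda$ apart.

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let Assumption 2 hold and $\eta\le\Lambda^{-K}$. Suppose $\bar A$ and $\bar B$ are observed with errors of norm at most $\varepsilon\le\eta^3$. Then each iteration of (7) takes polynomial time, and $x^{(k)}$ gives every $v_{i0}$ and $g_{it}$ with error at most*

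$$2^{-k}+\Lambda^K\varepsilon/\eta^2 .$$

*Moreover, let $m\le d+1$ and fix any linearly independent gradients with all $\tau_i\ne0$. For almost every starting point at which a set $J$ of at least $N+m$ units is on for all clients, Assumption 2 holds with one $\Lambda$ for all sufficiently small $\eta$.*

We next state the limits of an observer who knows nothing about the loss. Such an observer must allow every gradient sequence, since each one is produced by linear losses.

**Theorem 3.**

1. *Let $N\ge n+2$ and $p>n(d+1)$, and fix the initial embeddings. Every closed Euclidean ball of gradient sequences on which the gates are constant has two antipodal boundary points with the same average. Any estimator therefore errs by at least the radius on one of them.*
2. *Let $E=1$ and $m\ge2$. Suppose the gradients are linearly independent, and the vectors $A\tilde v_{i0}$ have a common sign pattern with no zero entry. Then, at any width, an $m(m-1)$-dimensional family of embeddings and gradients gives the same average, and its members have different gradients.*

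When all $n$ units are steady, recovery at small steps is thus possible for $2\le E\le n/m-1$ and impossible for $E\ge(n+2)/m$. At most two integers lie between the thresholds. Part 2 shows that the condition $E\ge2$ is also necessary.

**Scope.** The results are theoretical, and we report no experiments.

- Steady units are plentiful when embeddings are close and steps are moderate. HyperFL initializes all embeddings at one value. For $m\ge2$, our rank conditions fail until the embeddings have moved apart.
- Guo et al. use $d=64$ and about 60 local steps. An individual upload meets $N\le d$, while their 20-client average does not. Their paper does not report the hidden width.
- Theorem 1 assumes exact arithmetic. Theorem 2 suits a single pass or sampling with replacement, because complete passes over the same data have equal gradient sums as $\eta\to0$.
- Theorem 3 is not a privacy guarantee, since knowledge of the loss or the data may reveal more.

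## 5 Conclusion

An averaged hypernetwork can retain about one minibatch gradient per hidden unit, labelled by client and by step, and linear algebra suffices to read them. In this regime, neither local training nor secure aggregation hides the individual gradients. It remains open whether full capacity can be reached at large step sizes, and what happens under Adam or with the Kronecker-factored heads of HyperFL++ (Guo et al. 2026).

## Appendix: Proofs of Theoretical Results

### A.1 Proof of Theorem 1

We omit the superscript $J$. By (3), the $2N$ independent vectors in Assumption 1 lie in the span of the $2N$ vectors $a_{it},\delta_{it}$, so the latter are independent. The $g_{it}$ are also independent, as are the $\tilde v_{it}$. By (2), the four spaces in Step 1 are therefore spanned by the $a_{it}$, the $\delta_{it}$, the $A_J\tilde v_{it}$ and the $U_J^\top g_{it}$, respectively.

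By (3), the last two spaces are graphs of linear maps $\mathcal A\to\mathcal D$ and $\mathcal D\to\mathcal A$. Hence $M_-$ exists and is unique:

$$M_-a_{it}=\sum_{s<t}\alpha_{ts}\langle\tilde v_{is},\tilde v_{it}\rangle\delta_{is},\qquad M_-\delta_{it}=\sum_{s<t}\alpha_{ts}\langle g_{is},g_{it}\rangle a_{is}.$$

Equations (2) and (3) also give $\Omega=\sum_{i,t}w_i\beta_t\delta_{it}a_{it}^\top$, where $\beta_t=\alpha_{Et}/\gamma_t\ne0$.

Let $V$ be the square matrix of the basis $(a_{it},\delta_{it})$ in orthonormal coordinates on $\mathcal H$. Write $M_\pm=V\hat M_\pm V^{-1}$ and $\Xi=V\hat\Xi V^\top$, so that $\hat M_+=\hat\Xi\hat M_-^\top\hat\Xi^{-1}$. These matrices are block diagonal over clients. With $\Gamma=\operatorname{diag}(\beta_t)$, the blocks of client $i$ are

$$\hat M_-=\begin{pmatrix}0&K_g\\K_v&0\end{pmatrix},\quad \hat\Xi=w_i\begin{pmatrix}0&\Gamma\\\Gamma&0\end{pmatrix},\quad \hat M_+=\begin{pmatrix}0&\Gamma K_g^\top\Gamma^{-1}\\\Gamma K_v^\top\Gamma^{-1}&0\end{pmatrix}.$$

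Here $K_v$ and $K_g$ are strictly upper triangular, with $(s,t)$ entries $\alpha_{ts}\langle\tilde v_{is},\tilde v_{it}\rangle$ and $\alpha_{ts}\langle g_{is},g_{it}\rangle$. Their $(t-1,t)$ entries are nonzero because $\kappa_i\ne0$.

Put $\mathcal L_{it}=\operatorname{span}(a_{it},\delta_{it})$. The operator $M_-$ maps $\mathcal L_{it}$ into earlier planes of client $i$, with an invertible component into $\mathcal L_{i,t-1}$ when $t\ge1$. The operator $M_+$ does the same forward in time. Following the latest or earliest nonzero component of a vector gives

$$\ker M_-^{t+1}=\bigoplus_{i,\ s\le t}\mathcal L_{is},\qquad \ker M_+^{E-t}=\bigoplus_{i,\ s\ge t}\mathcal L_{is}.\tag{8}$$

Thus $M_-^{E-1}M_+^{E-1}$ vanishes on $\mathcal L_{it}$ for $t\ge1$. On $\mathcal L_{i0}$, the only contribution to this product visits the times $0,1,\dots,E-1,\dots,1,0$, alternating between $a$ and $\delta$. It crosses each edge $(t-1,t)$ once through $K_v$ and once through $K_g$. The operator therefore acts on $\mathcal L_{i0}$ as the scalar

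$$\kappa_i\,\frac{\beta_{E-1}}{\beta_0}\prod_{t=1}^{E-1}\alpha_{t,t-1}^2 .$$

These scalars are nonzero and distinct, so $\mathcal H_{i0}=\mathcal L_{i0}$ after renaming the clients.

Next, $M_+^{E-1}\mathcal L_{i0}=\mathcal L_{i,E-1}$. By triangularity, the images of this plane under the powers of $M_-$ span $\bigoplus_t\mathcal L_{it}$. With (8), this gives $\mathcal H_{it}=\mathcal L_{it}$.

Step 4 therefore has the lines through all $a_{it}$ and $\delta_{it}$. By independence, the splittings of $X_J$ and $Y_J$ along these lines are unique, so they are the ones in (2). They give $\tilde v_{it}$ and the independent lines $\mathbb Rg_{it}$. The components of the last column of $X$ along those lines are $\omega_{it}g_{it}$. The procedure uses polynomially many linear solves and one eigendecomposition. ∎

### A.2 Proof of Proposition 1

Freeze the gates $(D_{it})$ at one of their finitely many values. The run is then a real-analytic function of the starting point on the whole space, and it agrees with the true run wherever those gates occur. A real-analytic function that is not identically zero vanishes only on a null set. It therefore suffices to find, for each required condition, one starting point whose frozen run satisfies it.

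Throughout, take $c=\theta^*$. When $A=0$ and $U=0$, all $a_{it}$ and $\delta_{it}$ vanish, and the output bias performs direct training. Hence $g_{it}=g^*_{it}$.

**The numbers $\kappa_i$.** At $A=0$ and $U=0$, we have $v_{it}=\gamma_tv_{i0}$, so

$$\kappa_i=\prod_{t=1}^{E-1}\big(1+\gamma_{t-1}\gamma_t\|v_{i0}\|^2\big)\langle g^*_{i,t-1},g^*_{it}\rangle .$$

This is a nonconstant polynomial in $v_{i0}$ alone. Thus neither $\kappa_i$ nor $\kappa_i-\kappa_k$, for $k\ne i$, vanishes identically.

**Independence.** Label the coordinate vectors of any $2N$ steady units by $e_{it}$ and $e'_{it}$. Give all other units zero weights, which remain zero. Choose orthonormal $f_{it}\in\mathbb R^d$ and matrices $U^*,W^*$ with

$$U^{*\top}g^*_{it}=e_{it},\qquad W^*=\sum_{i,t}(e'_{it}+e_{i,t-1})f_{it}^\top,\qquad e_{i,-1}=0.$$

Start from $U=\zeta U^*$, $W=\zeta W^*$, $b=0$ and $v_{i0}=\zeta^2f_{i0}$, and let $\zeta\to0$.

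Analyticity gives $g_{it}=g^*_{it}+O(\zeta)$ and $a_{it},\delta_{it},W_{it}=O(\zeta)$. The update rules then give $v_{it}=O(\zeta^2)$ and $W_{it}=\zeta\gamma_tW^*+O(\zeta^3)$. Induction in (3) yields

$$\lim\delta_{it}/\zeta\in\gamma_te_{it}+\operatorname{span}(e_{is}:s<t).$$

Since $W^{*\top}e_{is}=f_{i,s+1}$ for $s\le E-2$, the embedding update gives, for $t\ge1$,

$$\lim v_{it}/\zeta^2\in-\alpha_{t,t-1}\gamma_{t-1}^2f_{it}+\operatorname{span}(f_{is}:s<t).$$

Now $U^\top g_{it}/\zeta\to e_{it}$. Modulo the span of the $e_{it}$, the limits of $A\tilde v_{it}/\zeta^3$ are triangular in the $e'_{it}$, with nonzero diagonal. The $2N$ vectors are therefore independent for small $\zeta\ne0$. This proves part 1.

**Step 0.** Let $J$ be the set of all steady units, and let $J'$ be the set of units that are sometimes on and sometimes off. Since the gradients are independent, the live units are $J\cup J'$. On these rows, $\mathcal T$ is spanned by the vectors $a_{it}$, $\delta_{it}$, $A\tilde v_{it}$ and $U^\top g_{it}$. By (1), it contains the vectors

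$$U_{it}^\top g_{it}-\delta_{it}=(I-D_{it})U_{it}^\top g_{it},\tag{9}$$

which vanish on $J$.

Generically, these vectors span $\mathbb R^{J'}$. To see this, take $A=0$, $v_{i0}=0$ and $U=\zeta U^*$, where now $(U^{*\top}g^*_{it})_j$ is one if $(i,t)$ is assigned to $j$, and zero otherwise. Each unit is off at its assigned pair, so induction in (1) gives $a_{it},\delta_{it}=O(\zeta^2)$. The square submatrix of (9) selected by the assignment is then $\zeta$ times an invertible diagonal matrix, plus $O(\zeta^2)$. Hence, almost everywhere, $\mathcal T$ contains the coordinate vector of each $j\in J'$.

Suppose $\mathcal T$ contained the coordinate vector of some $j\in J$. Restricting to $J$ and using (3), we would obtain a nontrivial combination of the $a_{it},\delta_{it}$ that vanishes on $J\setminus\{j\}$. This contradicts part 1 for $J\setminus\{j\}$. ∎

### A.3 Proof of Corollary 1

For input $\xi_{it}$, the first-layer block of $\omega_{it}g_{it}$ has the form $u\tilde\xi_{it}^\top$. Dividing a nonzero row by its last entry gives $\tilde\xi_{it}$, as in Phong et al. (2017). ∎

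### A.4 Proof of Theorem 2

Below, $C$ denotes quantities bounded by an absolute power of $\Lambda$, and $x$ denotes the true configuration. The distance between two configurations is the largest error in any listed vector, minimized over renamings of the clients. Renaming changes neither $\Phi_\eta$ nor $\Phi_0$.

**Inv inverts $\Phi_0$.** Let $(Y_0,Z_0)=\Phi_0(x)$ and $H_i=[h_{i0},\dots,h_{i,E-1}]$. Let $S$ be the nilpotent shift on $\mathbb R^E$ that sends each coordinate vector to the next, and put $L=S+\dots+S^{E-1}$. Then

$$I+L+L^\top=\mathbf 1\mathbf 1^\top,\qquad (I+L)^{-1}=I-S,\qquad L(I-S)=S.$$

By (5), $\Omega=\sum_ir_ia_i^\top$ and $Z_0=\sum_i\nu_iH_iLH_i^\top-\sum_i\tau_ia_ia_i^\top$.

The range of $\Pi$ is the orthogonal complement of all $r_i$ and $a_i$. Since $F$ has independent columns, as $f$ runs over this range, the vectors $u_i=\nu_iH_i^\top f$ run independently over $\mathbf 1^\perp$. The vectors $y_i=(I+L)u_i=-L^\top u_i$ then run over all vectors with last coordinate zero, and

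$$-Z_0^\top f=\sum_iH_iy_i,\qquad Z_0f=\sum_iH_iSy_i.\tag{10}$$

The three blocks of $[-Z_0^\top\Pi,\Omega,\Omega^\top]$ thus have column spaces spanned by the $h_{it}$ with $t\le E-2$, by the $r_i$, and by the $a_i$. Their direct sum is $\operatorname{col}F$. By (10), the kernel of this matrix lies in the kernel of $[Z_0\Pi,0,0]$. Consequently,

$$Th_{it}=h_{i,t+1}\quad(t\le E-2),\qquad Tr_i=Ta_i=0.$$

Reversing time shows that $T'h_{it}=h_{i,t-1}$ for $t\ge1$, and $T'r_i=T'a_i=0$.

It follows that $T'T$ fixes every $h_{it}$ except $h_{i,E-1}$, from which it subtracts $r_i$. Likewise, $TT'$ fixes every $h_{it}$ except $h_{i0}$, from which it subtracts $r_i$. Hence $\Delta h_{i0}=r_i$ and $\Delta h_{i,E-1}=-r_i$, and $\Delta$ annihilates the other columns of $F$. This gives $\Delta Z_0\Delta^\top=-\sum_i\nu_ir_ir_i^\top$, so

$$-(\Delta Z_0\Delta^\top+Z_0^\top)=\sum_i\nu_iH_i(I+L)H_i^\top+\sum_i\tau_ia_ia_i^\top .$$

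Let $H_i^\#$ and $a_i^\#$ be the row blocks of $F^+$ corresponding to $H_i$ and $a_i$. Then

$$Q=\sum_i\nu_i^{-1}H_i^{\#\top}(I-S)H_i^\#+\sum_i\tau_i^{-1}a_i^{\#\top}a_i^\#,\qquad Z_0Q=\sum_iH_iSH_i^\#-\sum_ia_ia_i^\#.\tag{11}$$

Since $\mathbf 1^\top(I-S)\mathbf 1=1$, the number $r_i^\top Qr_k$ is $1/\nu_i$ if $i=k$, and zero otherwise. Therefore

$$Y_0^\top Q\Omega QA_J=\sum_i\frac{1}{\nu_i\tau_i}\,\tilde v_{i0}\,a_i^\#A_J .$$

The number $a_i^\#A_J\tilde v_{k0}$ is one if $i=k$, and zero otherwise. The spectral projectors are thus $P_i=\tilde v_{i0}a_i^\#A_J$, and $Y_0P_i^\top=r_i\tilde v_{i0}^\top$. By (11), $(Z_0Q)^t(I-Z_0Q)r_i=h_{it}$. Finally, $X$ has rank $N$, so $\Pi_X$ projects onto $\operatorname{col}G$, on which $U_J^\top$ is injective. Hence (6) returns $x$.

**Inv is stable.** We use the following consequence of Wedin's (1973) bounds for matrices of equal rank. Let $R$ have rank $r$ with $\sigma_r(R)\ge s$. Perturb $R$ by at most $e\le s/4$, and truncate the result to rank $r$. Then the pseudoinverse changes by at most $5e/s^2$, and the column-space projector by at most $2e/s$.

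Apart from $X$, every matrix to which we apply this has $s\ge1/C$:

- The matrix $[\Omega,\Omega^\top]$ factors through the $2m$ vectors $r_i,a_i$, and both factors have least singular value at least $1/\Lambda$.
- For the matrix inverted in $T$, write a unit vector of $\operatorname{col}F$ as $\sum_iH_iy_i$, with each $y_i$ ending in zero, plus a combination of the $r_i$ and $a_i$. The coefficients are at most $C$. The first part has preimage $\sum_i\nu_i^{-1}H_i^{\#\top}(I-S)y_i$, of norm at most $C$. The previous item handles the second part. The case of $T'$ is symmetric.
- Equation (11) gives $\|Q\|\le C$.
- We have $\sigma_N(U_J^\top\Pi_X)\ge\sigma_{N+m}(F)/\|G\|\ge\Lambda^{-2}$.

The noise in the normalized $X$ is at most $m\varepsilon/\eta$, and $\sigma_N(X)\ge\eta/\Lambda$. Thus $\Pi_X$ has error at most $C\varepsilon/\eta^2$.

The eigenvalues $1/(\nu_i\tau_i)$ are at least $1/C$ from each other and from zero, and $\|P_i\|\le C$. The resolvent is therefore bounded by $C$ on disjoint circles around them and around zero. The resolvent identity and the contour formula show that a perturbation of size $e\le1/C$ changes each $P_i$ by at most $Ce$.

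By (11), all powers of $\Sigma=Z_0Q$ have norm at most $\chi=\|F\|\|F^+\|\le C$. If $\|\hat\Sigma-\Sigma\|\le e\le1/(2E\chi)$, then induction in

$$\hat\Sigma^t-\Sigma^t=\sum_{j<t}\hat\Sigma^j(\hat\Sigma-\Sigma)\Sigma^{t-1-j}$$

gives $\|\hat\Sigma^t-\Sigma^t\|\le2t\chi^2e$ for $t\le E$. Each output involves only a bounded number of further sums and products, and at most one division by $\|r_i\|^2\ge\Lambda^{-2}$. Hence, for any perturbation $e$ of the input pair with $\|e\|\le1/C$,

$$\operatorname{dist}\big(\mathrm{Inv}(\Phi_0(x)+e),x\big)\le C\big(\|e\|+\varepsilon/\eta^2\big).\tag{12}$$

**The correction contracts.** Consider configurations within distance $1/(4\Lambda^2)$ of $x$, and freeze the gates at their initial values. One step changes a client's state $\psi=(A,B,v)$ to $\psi-\eta f(\psi,g)$. Here $f$ is a polynomial of degree at most three, and its value and first derivatives are bounded by $C$ while $\|\psi-\psi_0\|\le1$.

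For $K$ large, induction gives $\|\psi_t-\psi_0\|\le C\eta$ for $t\le E$. By the margin in Assumption 2, the frozen gates are then the true ones. The derivative $\dot\psi_t$ with respect to the configuration satisfies

$$\|\dot\psi_0\|\le1,\qquad \|\dot\psi_{t+1}-\dot\psi_t\|\le C\eta\,(1+\|\dot\psi_t\|),$$

so $\|\dot\psi_t-\dot\psi_0\|\le C\eta$ as well. Thus $v_{it}-v_{i0}$, $a^J_{it}-a_i$ and $\delta^J_{it}-h_{it}$ are bounded by $C\eta$, together with their derivatives. By (2), (4) and (5), the map $\Phi_\eta-\Phi_0$ is bounded by $C\eta$ and is $C\eta$-Lipschitz on this ball.

The observed pair differs from $\Phi_\eta(x)$ by at most $C\varepsilon/\eta^2$. Writing $d_k=\operatorname{dist}(x^{(k)},x)$, we obtain from (7) and (12)

$$d_0\le C\eta+C\varepsilon/\eta^2,\qquad d_{k+1}\le C\eta\,d_k+C\varepsilon/\eta^2 .$$

Take $K$ large, so that in particular $C\eta\le1/2$. Since $\varepsilon\le\eta^3$, induction gives $d_k\le2C\eta$. The iterates therefore stay in the ball, and (12) continues to apply. It follows that $d_k\le2^{-k}+2C\varepsilon/\eta^2$.

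**Assumption 2 is generic.** Fix independent gradients with all $\tau_i\ne0$, and fix the initial gates. If $|J|\ge N+m$ and $m\le d+1$, the $\tilde v_{i0}$ are generically independent, and the columns of $F$ can then be prescribed freely through $U_J$ and $A_J$. So $F$ generically has full column rank. Generically, the coordinates of $A\tilde v_{i0}$ are also nonzero and the $\nu_i\tau_i$ are distinct.

It remains to bound $\sigma_N(X)$. For $t\le E-2$, as $\eta\to0$,

$$(a^J_{it}-a^J_{i,t+1})/\eta\ \longrightarrow\ \nu_ih_{it}+\rho W_JW^\top D_{i0}U^\top g_{it}.$$

These limits, together with the $a_i$, are polynomial in the starting point. They are independent when $F$ has full column rank and $A$ is scaled down sufficiently, because scaling preserves the directions of the $a_i$ and sends the second term to zero. They are therefore generically independent. Since $G$ has full column rank, $\sigma_N(X)\ge\sigma_N(X_J)$ is then at least a positive constant times $\eta$ for all small $\eta$. ∎

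### A.5 Proof of Theorem 3

**Part 1.** With the gates fixed, the average is a polynomial function of the $pN$ gradient coordinates. It takes values in a space of dimension $p(n+1)+n(d+1)\le pN-1$. The Borsuk–Ulam theorem states that a continuous map from a $k$-dimensional sphere to $\mathbb R^k$ agrees at some pair of antipodal points. Apply it to the boundary of the ball, with $k=pN-1$.

**Part 2.** Let $D$ be the common gate matrix. Since $a_{i0}=DA\tilde v_{i0}$ and $\delta_{i0}=DU^\top g_{i0}$, both matrices in (2) depend only on

$$\sum_iw_ig_{i0}\tilde v_{i0}^\top=G_w\tilde V^\top,$$

where $G_w$ has columns $w_ig_{i0}$ and $\tilde V$ has columns $\tilde v_{i0}$. Take any $R\in\mathbb R^{m\times m}$ near the identity with $\mathbf 1^\top R=\mathbf 1^\top$. Replacing $(\tilde V,G_w)$ by $(\tilde VR,G_wR^{-\top})$ preserves this product, the last row of ones in $\tilde V$, and the gates. Such matrices $R$ form a family of dimension $m(m-1)$. Different choices give different gradients, because $G_w$ has independent columns. ∎
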